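# The Optimal Spread Is Not Convex in the Number of Nurses

Claude

*Autonomous unpublished manuscript*

**Application to the staffing of zones in nurse-to-patient assignments**

**Abstract** The two-step approach to nurse-to-patient assignment distributes nurses among zones using a relaxed cost that is convex in the number of nurses. We ask whether the true cost of a zone, its minimum sum of squared workloads, is convex too. It is when a nurse takes at most two patients, or when there are at most two distinct acuities. Both statements fail with three in place of two. If three or more patients per nurse are allowed, the optimal spread can follow any prescribed finite nonnegative sequence as nurses are added, up to scaling and an arbitrarily small error, in a zone of polynomial size. Consequently the two-step solution can be strictly better than every other staffing within any given distance, while its variance exceeds the optimum by any given factor. For the sum of squares itself, without limits on the patients or workload of a nurse, we show that the worst-case ratio of the two-step approach is exactly 4/3.

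**Keywords** Load Balancing · Resource Allocation · Discrete Convexity

## 1 Introduction

Servers are often shared among facilities by giving each new server to the facility where it helps most. This is optimal when every facility has diminishing returns, that is, when its cost is convex in its number of servers [6].

The nurse-to-patient assignment problem of Mullinax and Lawley [9] has this form. Each patient has an *acuity* and belongs to a zone, each nurse works in one zone, and the workloads should be balanced. Schaus and Régin [13], following [14], minimize the sum of squared workloads in two steps. Step I chooses the number of nurses of each zone as if acuities were divisible. Step II solves each zone exactly with the `spread` constraint. Their solution of Step I and their optimality check both use the convexity of the relaxed cost. Later work [7, 11] develops exact methods for the whole problem.

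We ask whether the *true* cost of a zone is convex in its number of nurses. If it were, any two-step solution could be certified or improved by trying to transfer a single nurse.

Several results suggest a positive answer. Convexity holds for identical acuities [3, Lemma 2]. It holds when each nurse must take consecutive patients of a fixed list, by the Monge property [1]. It also holds for the mean queueing time of a G/GI/$m$ queue [15]. The effect of extra machines on makespan and total flow time is studied in [12]. We know of no earlier treatment of the question for the sum of squares with general acuities.

*Contributions* The answer is negative. Our main result (Theorem 3) is that, once three patients per nurse are allowed, the optimal spread over a window of consecutive numbers of nurses can approximate any shape. In particular, the gains from successive nurses can come in any order. Without the limits on a nurse, three distinct acuities already give arbitrarily long failures of convexity (Theorem 2). Both thresholds are sharp, by adaptations of known arguments (Theorem 1).

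We then derive the consequences for the decomposition. For the variance, no local check of fixed radius gives any approximation guarantee (Corollary 2). For the sum of squares without side constraints, the decomposition has ratio exactly 4/3, and no deterministic staffing rule based on zone totals does better (Theorem 4).

*Organization* Section 2 fixes the notation. Section 3 studies a single zone. Section 4 treats several zones.

## 2 Definitions

*Preliminaries:* A *zone* consists of $n$ patients with positive acuities of total $A$. A *group* is a set of patients, and its *load* is the sum of their acuities. A group is *admissible* if it has at most $c$ patients and load at most $H$. These limits are called $children^{\max}$ and $acuity^{\max}$ in [13], where the experiments use $c=3$. Either may be infinite. Single patients are assumed admissible.

**Definition 1** An *assignment* to $m$ nurses is a partition of the zone into $m$ admissible, possibly empty, groups with loads $L_1,\dots,L_m$. Minimizing over these assignments, the *cost* and the *optimal spread* are
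$$f(m)=\min\sum_i L_i^2,\qquad V(m)=\min\sum_i (L_i-A/m)^2=f(m)-A^2/m .$$
The zone has *diminishing returns* if $f(m-1)+f(m+1)\ge 2f(m)$ whenever an assignment to $m-1$ nurses exists.

Thus $V$ is the $L_2$ criterion of [13], and $V(m)/m$ is the optimal variance. Splitting a group preserves admissibility and lowers the cost. Hence optimal assignments have no empty group when $m\le n$. The function $f$ is nonincreasing, and constant for $m\ge n$.

*Example 1* For four patients of acuity 1 and no limits, $f(1),\dots,f(4)$ are $16,8,6,4$. The successive gains $8,2,2$ are nonincreasing.

## 3 The Cost of a Zone

### 3.1 Two convex cases

The first case below is the classical convexity of minimum-weight matchings in their size. The second uses the planar lattice idea of McCormick, Smallwood and Spieksma [8].

**Theorem 1** *A zone has diminishing returns if $c\le2$, or if it has at most two distinct acuities.*

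*Proof* It suffices to consider $m\le n$ and nonempty groups.

Let $c\le 2$, and denote the acuities by $a_i$. An assignment is a matching of size $n-m$ in the graph of admissible pairs. Its cost is $\sum_i a_i^2$ plus a weight $2a_ia_j$ for each edge $ij$. The symmetric difference of matchings of sizes $q-1$ and $q+1$ has a path component with one more edge from the larger matching. Exchanging along it gives two matchings of size $q$ with the same total weight.

Now let there be $n_a$ patients of acuity $a$ and $n_b$ of acuity $b$, possibly with $a=b$. Let $\Lambda$ be the set of nonnegative integer pairs $(i,j)$ with $1\le i+j\le\min(c,n)$ and $ai+bj\le H$. Its convex hull $Q$ contains no other integer point. If $\Lambda=\{(1,0),(0,1)\}$, only $m=n$ is feasible. Otherwise $Q$ is a polygon.

Let $g$ be the lower convex envelope on $Q$ of the values $(ai+bj)^2$ on $\Lambda$. These values come from a convex function, so $g$ agrees with them. Cut the polygons on which $g$ is affine into lattice triangles with no further lattice point.

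An assignment to $m$ nurses requires $w=(n_a,n_b)/m\in Q$, and costs at least $m\,g(w)$. Conversely, let $w$ lie in one of the triangles, with vertices $t_1,t_2,t_3$. By Pick's theorem the vectors $(t_i,1)$ form a basis of $\mathbb Z^3$. So $(n_a,n_b,m)=\sum_i m_i(t_i,1)$ with nonnegative integers $m_i$, which is an assignment of cost $m\,g(w)$. Therefore $f(m)=m\,g((n_a,n_b)/m)$, and the perspective of a convex function is convex. □

### 3.2 Three acuities

In the next construction, the acuities divide a common load with pairwise coprime quotients. This pattern comes from the cutting stock example with sizes $6,10,15$ and capacity $30$ [4].

**Theorem 2** *Let $c=H=\infty$. For every integer $D\ge2$ there are a zone with three distinct acuities, an integer $\mu$ and an affine function $\ell$ such that $f(m)\ge\ell(m)$ for all $m$, with equality exactly at $m=\mu-D$ and $m=\mu$.*

*Proof* Let $N=3D^2-1$, $P=4D^2-1$ and $\mu=NP$. Note that $3P-4N=1$. The zone has

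- $\mu(N-3D)$ patients of acuity $P$,
- $\mu$ patients of acuity $(2D-1)N$, and
- $\mu$ patients of acuity $(2D+1)N$.

It splits into $\mu$ identical groups of load $(N-3D)P+4DN=\mu-D$, so $A=\mu(\mu-D)$. It also splits into groups of load $\mu$, each using a single acuity, because $N$, $2D+1$ and $2D-1$ divide $\mu$. This second partition has $\mu-D$ groups.

No group has load $\mu-t$ with $0<t<D$. Indeed, suppose that $iP+sN=\mu-t$ with $s=j(2D-1)+l(2D+1)$ and integers $i,j,l\ge0$. Since $4N\equiv-1\pmod P$, we get $s\equiv4t\pmod P$. Both $s$ and $4t$ lie in $[0,P)$, so $s=4t\le4D-4$. But $s$ is then positive and even, which forces $j+l\ge2$ and $s\ge4D-2$.

Every assignment therefore satisfies $\sum_i(L_i-\mu)(L_i-\mu+D)\ge0$, that is,
$$\sum_iL_i^2\ \ge\ \ell(m):=(2\mu-D-m)A .$$
Equality holds exactly when every load is $\mu$ or $\mu-D$, as in the two partitions above. In that case $\mu-D\le m\le\mu$. Moreover $\mu\equiv1\pmod D$, so all loads are congruent to 1 and $m\equiv A\equiv\mu\pmod D$. Hence $m\in\{\mu-D,\mu\}$. □

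*Example 2* For $D=2$ there are 825 patients of acuity 15, 165 of acuity 33 and 165 of acuity 55. They can be shared equally among 163 nurses, since $11\cdot15=5\cdot33=3\cdot55=165$. They can also be shared equally among 165 nurses, since $5\cdot15+33+55=163$. No group has load 164, and $f(163)+f(165)<2f(164)$.

### 3.3 Three patients per nurse

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $r\ge1$, $b_0,\dots,b_r\in[0,1]$ and $0<\varepsilon\le1/2$. There are a zone with integer acuities and at most $(r/\varepsilon)^C$ patients, an integer $m_0$ and a scale $\gamma>0$ such that*
$$\left|\,V(m_0+j)/\gamma-b_j\,\right|\le\varepsilon\qquad(0\le j\le r).$$
*This holds simultaneously for all limits $3\le c\le\infty$ and $1.01\,A/m_0\le H\le\infty$. The largest acuity is less than $2.2$ times the smallest.*

The proof occupies the rest of this section. We use real acuities until the last step, and aim at loads close to 1.

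Assignments with such loads will encode perfect matchings of a red and blue graph. Encoding matchings by numbers is familiar from the hardness of 3-Partition [5]. Here the number of nurses will fix the number of red edges, as in the exact matching problem [10].

The difficulty is that the total acuity is fixed, so each additional nurse creates a deficit of one full load. Layers of *filler* patients will divide this deficit among so many nurses that its contribution to the spread becomes negligible.

#### 3.3.1 Building the zone

By appending zeros to the sequence, we may assume that 3 divides $r$. Let $G$ consist of a path $v_0v_1\dots v_{12r}$ and a vertex $z$, joined to the path by the *spokes* $s_j=zv_{12j}$ for $0\le j\le r$. The edges $v_{4i+2}v_{4i+3}$ with $0\le i<3r$ are *red*, and so are their ends. The other $10r+1$ edges are *blue*.

*Property 1*

1. Red edges are disjoint, and no blue edge joins two red vertices. Each red vertex lies on exactly one blue edge, which is not a spoke.
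2. Every cycle has more than four blue edges.
3. There are exactly $r+1$ perfect matchings $M_0,\dots,M_r$. The matching $M_j$ contains $s_j$ and $3j$ red edges, and it omits $4r+3j$ blue edges.

*Proof* The first item is immediate. A cycle contains at least 12 consecutive path edges, nine of which are blue. Choosing the spoke $s_j$ leaves two paths of even order, each with a unique perfect matching. These use exactly the $3j$ red edges preceding $v_{12j}$. So $M_j$ has $6r+1-3j$ blue edges. □

We introduce one parameter $\theta\in[-1/200,1/200]$ for each red edge and one for each non-red vertex. Let $h\ge2$ be an even integer, to be fixed later. There are two sorts of patients.

- **Vertices.** Each vertex $v$ is a patient of acuity $a_v$. A non-red vertex has acuity $1/4+\theta$. The two ends of a red edge have acuities $1/2+\theta$ and $1/2-\theta$.
- **Fillers.** For a blue edge $e=uv$, let $a_e=1-a_u-a_v$. At each *level* $i=0,\dots,h$, the edge $e$ has $2^i$ fillers of acuity
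$$\tfrac13+\left(-\tfrac12\right)^i\left(a_e-\tfrac13\right).\tag{1}$$

All acuities lie in $[0.24,0.51]$. One filler of level $i$ and two of level $i+1$, from the same edge, have total acuity 1.

**Definition 2** A group is *good* if it consists of

- (a) any three fillers;
- (b) the ends of a red edge;
- (c) the ends of a blue edge and its level-0 filler; or
- (d) the vertices $u,v$ and the level-0 fillers of $uu'$ and $v'v$, where $uu'v'v$ is a path whose middle edge is red.

All other groups, including the empty one, are *bad*.

#### 3.3.2 Excluding the bad groups

**Lemma 1** *There is an absolute constant $0<\kappa\le1/100$ such that, for all $r$ and $h$, the parameters can be chosen so that the load $L$ of every bad group satisfies $|L-1|\ge\rho:=\kappa(rh)^{-4}$.*

*Proof* Five or more patients have load at least $1.2$, so only smaller groups matter.

Let $T=\{(-1/2)^i:i\ge0\}\cup\{0\}$. A *formal group* is a vertex set $U$ together with a list of pairs $(e_i,t_i)$, where $e_i$ is blue and $t_i\in T$. Repetitions are allowed. Its size $q$, which is $|U|$ plus the length of the list, is at most 4. The pair $(e,t)$ stands for a filler of acuity $1/3+t(a_e-1/3)$. Definition 2 applies to formal groups, with level 0 meaning $t=1$.

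Write $\eta_v=a_v-1/3$, so that $a_e-1/3=-\eta_u-\eta_v$ for a blue edge $e=uv$. With $\mathbf 1$ denoting indicator vectors on the vertices, the load is
$$L=\frac q3+\Big\langle \mathbf 1_U-\sum_i t_i\mathbf 1_{e_i},\ \eta\Big\rangle .$$
This is an affine function of the parameters.

*Claim: if $L$ is identically 1, the formal group is good.*

In this case the vector paired with $\eta$ vanishes at non-red vertices, and takes the same value $\omega_e$ at both ends of each red edge $e$. For a blue edge $e$, put $\omega_e=\sum_{i:e_i=e}t_i$. Since $\eta_u+\eta_v=1/3$ on a red edge, we obtain
$$\mathbf 1_U=\sum_e\omega_e\mathbf 1_e,\qquad q+\sum_{e\text{ red}}\omega_e=3.\tag{2}$$

At most four blue edges have $\omega_e\ne0$. By Property 1, the edges with $\omega_e\neq0$ therefore form a forest. By (2), this forest covers $U$ and all its leaves are in $U$. Summing the first equation of (2) over either side of the bipartition of a tree gives the total weight of that tree. Both sides thus contain equally many vertices of $U$, and $|U|$ is even.

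If $|U|=0$, the forest is empty and $q=3$. This is type (a).

If $|U|=4$, the list is empty. The forest then consists of two red edges of weight 1, contradicting the second equation of (2).

If $|U|=2$, the forest is a path with weights $+1,-1,\dots,+1$, and the list has at most two pairs. If the path is one red edge, then $q=2$, giving type (b). If it is one blue edge, then $q=3$, giving type (c).

Suppose that the path is longer. A blue edge of weight $-1$ would use both pairs of the list, as $-1\notin T$. Both its neighbours on the path would then be red, contrary to Property 1. So the edges of weight $-1$ are red, and those of weight $+1$ are blue. Each blue edge needs a pair of the list. Hence there are exactly two, each with $t=1$, giving type (d). This proves the claim.

Consequently $L-1$ is a nonzero affine function of at most eight parameters for every bad formal group. Its coefficients, and whether the group is bad, depend only on the $t_i$ and on a *pattern*. The pattern records which of the at most eight vertices named in $U$ and in the list coincide, which are first or second ends of red edges, and which share a red edge.

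Only finitely many patterns occur over all $r$. For each pattern the bad tuples $(t_i)$ form a compact set, because $T$ is compact and $1$ is isolated in $T$. So there is an absolute $\kappa_0>0$ such that, for every bad formal group, some coefficient of $L-1$ (possibly the constant term) has absolute value at least $\kappa_0$.

Choose the parameters independently and uniformly. If some parameter has a coefficient of absolute value at least $\kappa_0$, then $|L-1|<\rho$ has probability at most $200\rho/\kappa_0$. Otherwise we always have $|L-1|\ge\kappa_0-8\kappa_0/200\ge\kappa_0/2$.

The actual patients come in $O(rh)$ kinds, so the actual bad groups of size at most 4 give $O((rh)^4)$ functions. A union bound concludes when $\kappa$ is small enough. □

#### 3.3.3 Proof of Theorem 3

Fix parameters as in Lemma 1 and let $\delta=\rho/10\le0.001$. For each spoke $s_j$, replace $a_{s_j}$ in (1) by $a_{s_j}+\delta\sqrt{b_j}$, at all levels. Each acuity moves by at most $\delta$. After this change:

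- all acuities lie in $[0.239,0.511]$;
- every bad group has $|L-1|\ge\delta$, since $\rho-4\delta\ge\delta$ and five patients have load above $1.19$;
- the type (c) group of $s_j$ has load $1+\delta\sqrt{b_j}$;
- all other groups of types (b), (c) and (d) have load 1.

The number of patients is $n=12r+2+(10r+1)(2^{h+1}-1)$. It is divisible by 3, because $3\mid r$ and $h$ is even. Let $m_0=n/3$, so that $m_0\ge3r2^h$. Define
$$F(m)=\min\sum_i(L_i-1)^2=f(m)-2A+m=V(m)+\frac{(A-m)^2}{m}.\tag{3}$$

*Lower bound.* We show that $F(m_0+j)\ge\delta^2b_j$, even with $c=H=\infty$. An assignment containing a bad group has $\sum_i(L_i-1)^2\ge\delta^2$. So consider one whose groups are all good.

Suppose that it has a group of type (d) on the path $uu'v'v$. The red vertex $u'$ cannot be in a group of type (d), by Property 1. It cannot be in a group of type (c), since $u$ is already used. Hence $\{u',v'\}$ is a group. Replace these two groups by the type (c) groups of $uu'$ and $v'v$. All four loads are 1, so the value is unchanged. Repeating this removes type (d).

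The groups of types (b) and (c) now define a perfect matching of $G$. Groups of type (b) have two patients, and all others have three. The matching therefore has $3(m_0+j)-n=3j$ red edges, so it is $M_j$. The group of $s_j$ contributes $\delta^2b_j$.

*Upper bound.* Take the groups of types (b) and (c) given by $M_j$. Two consecutive levels of a blue edge can be partitioned into triples of load 1. For a blue edge in $M_j$, do this with the levels $(1,2),\dots,(h-1,h)$. For any other blue edge, use the levels $(0,1),\dots,(h-2,h-1)$.

There remain $(4r+3j)2^h$ fillers of level $h$. This number is divisible by 3, and each of their acuities is within $2^{-h}/3$ of $1/3$. Group them arbitrarily into triples. There are at most $(7r/3)2^h$ such triples, each with $|L-1|\le2^{-h}$.

The resulting partition has $3j$ pairs and otherwise only triples, so it has $m=m_0+j$ groups. It satisfies
$$\sum_i(L_i-1)^2\le\delta^2b_j+3r2^{-h},\qquad |A-m|\le\sum_i|L_i-1|\le3r .$$
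In particular $(A-m)^2/m\le3r2^{-h}$.

*Choice of $h$.* Take the smallest even $h\ge 2$ with $3r2^{-h}\le\varepsilon\delta^2/2$, that is, with
$$2^h\ge600\,r^9h^8/(\varepsilon\kappa^2).$$
Then $2^h$, and hence $n$, is at most a fixed power of $r/\varepsilon$. Also $2^{-h}\le\delta$. The partitions just built therefore have loads at most $1.001$, while $A/m_0\ge1-2^{-h}\ge0.999$. So they are admissible for all the limits in the statement. For $m=m_0+j$ we have proved
$$0\le F(m)-\delta^2b_j\le\frac{\varepsilon\delta^2}{2},\qquad \frac{(A-m)^2}{m}\le\frac{\varepsilon\delta^2}{2}.\tag{4}$$
By (3), $|V(m_0+j)/\delta^2-b_j|\le\varepsilon/2$.

*Integer acuities.* For all these limits, $V(m_0+j)$ lies between the optimum without limits and the spread of the explicit partition. Both are continuous in the acuities, and the required inequalities have slack. Replace the acuities by sufficiently close rationals and multiply them by a common denominator $B$. The theorem follows with $\gamma=B^2\delta^2$. □

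**Corollary 1** *Let $c\ge3$ and $H=\infty$. For every permutation $\pi$ of $\{1,\dots,r\}$, there are a zone and an integer $m_0$ such that the gains $f(m_0+j-1)-f(m_0+j)$, $1\le j\le r$, are in the same strict order as $\pi(1),\dots,\pi(r)$.*

*Proof* Take $b_j=r^{-2}\sum_{i>j}\pi(i)$ and $\varepsilon=1/(2r^2)$. By (3) and (4), before the passage to integers the $j$-th gain is within $\delta^2/(4r^2)$ of $1+\delta^2\pi(j)/r^2$. □

If each job has weight equal to its length $a_i$, the total weighted completion time of a schedule without idle time is $\frac12(\sum L_i^2+\sum a_i^2)$. Theorem 2 and Corollary 1 therefore also apply to the optimum of $P\,\|\sum w_jC_j$ as a function of the number of machines.

## 4 Staffing the Zones

Consider $p$ zones with totals $A_k$ and costs $f_k$. A *staffing* is a vector $\mathbf x$ of positive integers whose sum is the given number of nurses. Its cost is $\sum_kf_k(x_k)$. Its variance is that of all the workloads when each zone is solved optimally. Both criteria rank the staffings in the same order.

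Step I minimizes $\sum_kA_k^2/x_k$ instead. Its greedy priorities $A_k^2/(x_k(x_k+1))$ are those of the Huntington–Hill apportionment method [2].

### 4.1 Proving optimality by transfers

Suppose that every zone satisfies one of the hypotheses of Theorem 1. The cost is then separable and convex, so a feasible staffing is optimal exactly when no transfer of one nurse improves it [6].

In contrast, give $2\mu-D$ nurses to two copies of the zone of Theorem 2. The sum $\ell(x_1)+\ell(x_2)$ is constant, so the only optimal staffings are $(\mu-D,\mu)$ and $(\mu,\mu-D)$. Two identical zones may thus have to differ by an arbitrarily large number of nurses. Theorem 3 shows that missing such a staffing can change the variance by any factor.

**Corollary 2** *Let $c\ge3$ and $H=\infty$. For all integers $R\ge1$ and $K\ge2$, there is an instance with two identical zones and $(RK)^{O(1)}$ patients such that, starting from the staffing of Step I,*

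1. *every transfer of between $1$ and $R$ nurses strictly increases the variance;*
2. *a transfer of $R+1$ nurses brings the variance below $1/K$ times its initial value.*

*Proof* Use the construction with $\varepsilon=1/(2K)$ and the sequence $b_0,\dots,b_{2R+2}$ that equals $0$ at both ends, $1/2$ in the middle and $1$ elsewhere. Let $m=m_0+R+1$ and give the two copies $2m$ nurses. Step I returns $(m,m)$.

For the staffing $(m-i,m+i)$, the variance multiplied by $2m$ is
$$F(m-i)+F(m+i)-2(A-m)^2/m .$$
By (4), this quantity divided by $\delta^2$ is within $\varepsilon$ of $1$ for $i=0$, of $2$ for $1\le i\le R$, and of $0$ for $i=R+1$. We have $1+\varepsilon<2-\varepsilon$ and $K\varepsilon<1-\varepsilon$. These strict inequalities survive the passage to integer acuities. □

The optimality check of [13] is unaffected, because it compares a solution with relaxed lower bounds. On these instances it is inconclusive.

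### 4.2 The worst case of the two-step approach

Step I ignores the limits $c$ and $H$, and can return an infeasible staffing when they are present. We therefore take $c=H=\infty$ in this subsection. The next lemma is an approximate supporting line for $f$, and replaces convexity.

**Lemma 2** *Let $x\ge1$ be an integer and suppose that $\lambda x(x-1)\le A^2\le\lambda x(x+1)$. Then, for every integer $y\ge1$,*
$$f(x)\le\tfrac43f(y)+\tfrac23\lambda(y-x).$$

*Proof* Recall that $f(y)\ge A^2/y$. The case $y=x$ is trivial. If $y<x$, then $2y(x-y)\le x^2/2\le x(x-1)$. Hence $2\lambda(x-y)\le A^2/y\le f(y)$, and the claim follows from $f(x)\le f(y)$.

Let $d=y-x>0$. Merge the groups of an optimal assignment to $y$ nurses, uniformly at random, into $x$ classes whose fixed sizes $n_1,\dots,n_x$ differ by at most one. Put $\sigma=\sum_in_i^2$. Two given groups are merged with probability $q=(\sigma-y)/(y(y-1))$. Hence $f(x)\le f(y)+q(A^2-f(y))$, and
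$$f(x)-\tfrac43f(y)\le qA^2-\left(q+\tfrac13\right)\frac{A^2}{y}=A^2\left(\frac{\sigma}{y^2}-\frac4{3y}\right).$$
Since $\lambda\ge A^2/(x(x+1))$, it remains to prove
$$\frac{\sigma}{y^2}\le\frac4{3y}+\frac{2d}{3x(x+1)}.\tag{5}$$

*Case $x=1$.* Here $\sigma=y^2$, and (5) reads $(y-2)^2\ge0$.

*Case $x\ge2$ and $y\le2x$.* Here $\sigma=y+2d$, and (5) reads
$$6\le\frac yd+\frac{2y^2}{x(x+1)} .$$
For $d=1$ the right side is $x+3+2/x\ge6$. For $d\ge2$, put $u=d/x$. Then $y/(x+1)=1+(d-1)/(x+1)\ge1+u/3$. The right side is therefore at least
$$1+\frac1u+2(1+u)\left(1+\frac u3\right)\ge3+\frac1u+\frac{8u}3\ge3+2\sqrt{8/3}>6 .$$

*Case $x\ge2$ and $y>2x$.* Put $v=y/x>2$ and multiply (5) by $x$. Since $\sigma\le y^2/x+x/4$, the left side is at most $1+1/(4v^2)\le17/16$. The right side is at least $4/(3v)+4(v-1)/9$. This expression increases for $v\ge2$, so it is at least $10/9>17/16$. □

**Theorem 4** *Let $c=H=\infty$. The sum of squared workloads of the two-step solution is at most $4/3$ times the optimum. No deterministic rule that chooses the staffing from the zone totals and the number of nurses has a smaller worst-case ratio.*

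*Proof* Let $\mathbf x$ be the staffing of Step I and let $\lambda=\max_kA_k^2/(x_k(x_k+1))$. No transfer of one nurse improves the relaxed cost, so $\lambda x_k(x_k-1)\le A_k^2$ for every $k$. Lemma 2 thus applies to all zones with the same $\lambda$. For an optimal staffing $\mathbf y$, summing gives
$$\sum_kf_k(x_k)\le\tfrac43\sum_kf_k(y_k)+\tfrac23\lambda\sum_k(y_k-x_k)=\tfrac43\sum_kf_k(y_k).$$

For the lower bound, take three nurses and two zones of total 2. The rule gives two nurses to one of the zones. Let that zone have a single patient of acuity 2, and let the other have two patients of acuity 1. The rule pays $4+4=8$, whereas the other staffing pays $4+2=6$. □

## 5 Conclusion

Diminishing returns hold for the sum of squared workloads with two patients per nurse or two acuities, and can fail with three. With three patients per nurse, the optimal spread can approximate any finite shape. A proof of optimality for the general staffing problem therefore cannot rest on transfers of a bounded number of nurses alone. Without side constraints, the two-step approach is nevertheless an optimal deterministic rule based on zone totals, with worst-case ratio 4/3 for the sum of squares.

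Our nonconvex zones are much larger than hospital wards, and in Theorem 3 the spread is small compared with the squared mean load. We have not determined the smallest number of nurses at which convexity fails.
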